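\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\def\T{\intercal}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\tr{\mathrm{tr}}
\def\eps{\varepsilon}
\def\Sg{\Sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The exact dimension term for large matrix estimation in elliptical factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ observations of a $d$-dimensional elliptical model with $m$ pervasive factors, the known relative Frobenius bounds for POET-type scatter estimators contain the term $\sqrt d\log d/n$. We determine what this term should be. In the worst case, every estimator $S$ satisfies
\[
\frac{\|S-\Sg_0\|_2}{\|\Sg_0\|_2}+\frac{n}{\sqrt{md}}\,\|S-\Sg_0\|_{\Sg_0}\ge 1-o(1).
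\]
When the dimension term dominates, we attain every point of this frontier. The term is therefore exactly $\sqrt{md}/n$ for entrywise consistent estimators, and it disappears if that requirement is dropped. We also obtain the minimax order of the remaining terms. The upper bounds hold for every radial law and unknown location. They allow an adversary to replace a fraction $\eps$ of the sample, at an optimal additive cost $O(\eps)$. The estimators run in polynomial time when $\eps=O(\sqrt{\log d/n})$.

{\it Keywords}: Contamination; Elliptical distribution; Minimax lower bound; POET.
\end{abstract}

\section{Introduction}
Portfolio selection and principal component analysis start from a $d\times d$ matrix that must often be estimated from $n\le d$ observations. If this matrix or its inverse is sparse, the optimal rates are known \cite{CZ,CLZ}. Common factors destroy sparsity. The POET method \cite{FLM} deals with them by separating the leading principal components and thresholding what remains. Its accuracy is measured entrywise, through the inverse, and in the relative Frobenius norm of \cite{FFL}.

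Fan, Liu and Wang \cite{FLW} and Ding and Zheng \cite{DZ} extended POET to elliptical data. Xu, Ma, Wang and Feng \cite{XMWF} combined it with a one-step Tyler estimator. Put $w=\sqrt{\log d/n}$, and let $m_d$ and $M_d$ measure the row sparsity, in $\ell_v$, of the idiosyncratic matrix and of its inverse. Their main result, Theorem 5, states that
\begin{equation}\label{old}
\begin{gathered}
\|\hat\Sg_T-\Sg_0\|_{\max}=O_p(w),\qquad
\|\hat\Sg_{TP}^{-1}-\Sg_0^{-1}\|_2=O_p(m_dw^{1-v}),\\
\|\hat\Sg_{TP}-\Sg_0\|_{\Sg_0}=O_p(\sqrt d\,w^2+m_dw^{1-v}).
\end{gathered}
\end{equation}
It also gives entrywise and spectral rates $w$ and $M_dw^{1-v}$ for a precision estimator. It assumes moment conditions on the inverse radius and a precision pilot with spectral error $O_p(w)$. The same rates appear in \cite{Feng}. Xu, Wen and Feng \cite{XWF} weaken the pilot condition and derive limit laws for the leading eigenpairs, including the size of the eigenvector error of their estimator.

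We call $\sqrt d\,w^2$ the dimension term. It is already present in \cite{FLM}, and it makes \eqref{old} uninformative once $d\log^2d\ge n^2$. Wang and Fan \cite{WF} reduce the spiked eigenvalues by an amount of order $d/n$, a vanishing relative change for pervasive factors. For $d\asymp n$, Donoho, Gavish and Johnstone \cite{DGJ} show that the best shrinkage depends on the loss. We know of no earlier result that decides whether the dimension term is necessary.

The bounds \eqref{old} also make no allowance for outliers. Optimal contamination rates were obtained in \cite{CGR} for matrices that are unstructured, bandable, or diagonal outside one block; see also \cite{Nov,OJN}. Entrywise robust pilots, as used in \cite{LT}, can be inserted in POET. The resulting bound for the inverse is $m_d(w+\eps)^{1-v}$, in which the sparsity multiplies the contamination.

This paper improves \eqref{old} in three ways.
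\begin{enumerate}
\item For an estimator that keeps the entrywise rate, the relative Frobenius error becomes
$\{1+o_p(1)\}\sqrt{md}/n+O_p(\sqrt{m_d}\,w^{1-v/2})$.
No entrywise consistent estimator has a smaller constant in the first term.
\item Shrinking the spikes removes the first term and gives the minimax rate. We find the exact trade-off between the two estimators.
\item All five bounds hold without radial or pilot assumptions. Replacing $\eps n$ observations adds only $O(\eps)$ to each.
\end{enumerate}

Section 2 sets up the model and constructs a pilot. Section 3 gives the final estimators and their rates. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendix and use no result of \cite{XMWF}.

\textit{Notation:} We write $\|M\|_{\max}$, $\|M\|_F$, $\|M\|_2$, $\|M\|_\infty$ and $\|M\|_{1,1}$ for the largest absolute entry, the Frobenius norm, the spectral norm, the largest absolute row sum and the sum of absolute entries. Put $|M|_\Sg=\|\Sg^{1/2}M\Sg^{1/2}\|_F$, $\|M\|_\Sg=d^{-1/2}\|\Sg^{-1/2}M\Sg^{-1/2}\|_F$ and $\langle M,S\rangle=\tr(M^\T S)$. For a vector, $|x|$ is the Euclidean norm. $P_A$ is the orthogonal projection on the columns of $A$, and $P^\perp=I-P$. Soft thresholding $\mathcal S_\tau$ applies $x\mapsto\mathrm{sgn}(x)(|x|-\tau)_+$ to every entry. Constants in $\lesssim$ depend only on $m$, $K$ and, where it is used, the tuning constant $C_1$. They are absolute in Section 2.2 and Lemma \ref{cone}.

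\section{Large Matrix Estimation based on Sparse Cones}
\subsection{The elliptical factor model}
Let $X_1,\dots,X_n$ be independent copies of
\[
X=\mu+\xi\,\Sg_0^{1/2}Z/|Z|,\qquad Z\sim N(0,I_d),\quad \Sg_0\succ0,\quad \tr\Sg_0=d,
\]
where $\xi>0$ is independent of $Z$. The location $\mu$ and the law of $\xi$ are unknown and unrestricted. An adversary, who sees the sample and may randomize, replaces at most $\eps n$ observations. We observe the result $X_1',\dots,X_n'$ and know the bound $\eps$. Clean data correspond to $\eps=0$. Throughout,
\[
w=\sqrt{\log d/n},\qquad \eta=w+\eps .
\]

Fix an integer $m\ge1$ and a constant $K\ge 8m$. Let $v\in[0,1]$ and $m_d,M_d\ge1$, with the convention $0^0=0$.

\begin{assumption}\label{A1}
$\Sg_0=BB^\T+\Psi$, where $B\in\mathbb R^{d\times m}$ and
\[
B^\T B\succeq (d/K)I_m,\qquad 0\preceq\Psi\preceq KI,\qquad \Sg_0\succeq I/K,\qquad \max_j\Sg_{0,jj}\le K .
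\]
Moreover $n\le d$, $n\to\infty$ and $\eta\to0$.
\end{assumption}
\begin{assumption}\label{A2}
$\max_j\sum_l|\Psi_{jl}|^v\le m_d$.
\end{assumption}
\begin{assumption}\label{A3}
$\Omega=\Psi^{-1}$ exists, $\|\Omega\|_\infty\le K$ and $\max_j\sum_l|\Omega_{jl}|^v\le M_d$.
\end{assumption}

Assumptions 1 and 2 of \cite{XMWF}, with $\log d=o(n)$, imply our Assumption \ref{A1} for clean data: take $\Psi$ to be the spectral remainder of $\Sg_0$. This is why we allow $\Psi$ to be singular. The other two assumptions correspond to their sparsity and CLIME conditions. All probability statements below are uniform over the parameter class, $\mu$, the law of $\xi$ and the adversary.

\subsection{Cone based estimators}
This subsection uses none of Assumptions \ref{A1}--\ref{A3}. Let $Y_i=X'_{2i}-X'_{2i-1}$ for $i\le\lfloor n/2\rfloor$. For symmetric $M$, let $\hat p(M)$ be the fraction of indices with $Y_i^\T MY_i>0$, and put
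\[
p_S(M)=\Pr(G^\T MG>0),\qquad G\sim N(0,S).
\]
Set $\ell=\lceil\eta^2/w^2\rceil$. Let $\mathcal M$ consist of the symmetric matrices with at most $2\ell+37$ nonzero entries, together with the matrices $ab^\T+ba^\T$ in which $a$ and $b$ each have at most $2\ell+37$ nonzero entries. The pilot $\hat\Sg$ is any $S\succ0$ of trace $d$ that minimizes
\[
\sup_{M\in\mathcal M}|\hat p(M)-p_S(M)|
\]
to within $w$. This is a minimum distance estimator in the tradition of \cite{Yat,DL}.

\begin{theorem}\label{pilot}
Let $d\ge6$, let $D$ be the diagonal part of $\Sg_0$, and suppose $\eta$ is below a small absolute constant. With probability at least $1-1/d$, there are a scalar $\kappa$ and symmetric matrices $F,E$ such that
\begin{equation}\label{dec}
\hat\Sg=\kappa\,\Sg_0^{1/2}(I+F)\Sg_0^{1/2}+D^{1/2}ED^{1/2},\qquad
|\kappa-1|+\|F\|_F\lesssim\eta,\quad \|E\|_{\max}\lesssim w .
\end{equation}
\end{theorem}

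Apart from a change of scale, the outliers contribute only through $F$, whose unnormalized Frobenius norm is $O(\eta)$. The threshold can therefore stay at the level $w$ used for clean data.

When $\eps=O(w)$, an explicit pilot based on the classical quadrant correlation suffices. Let $r_j$ be a median over $i$ of $|Y_{ij}|/|Y_{i1}|$, with undefined ratios set to $1$. Let $\hat p_{jl}$ be the fraction of indices with $Y_{ij}Y_{il}>0$ for $j\ne l$, and let $\hat p_{jj}=1$. Define
\[
\check\Sg_{jl}=\frac{d\,r_jr_l}{\sum_h r_h^2}\,\sin\{\pi(\hat p_{jl}-1/2)\}.
\]

\begin{proposition}\label{easy}
Under the conditions of Theorem \ref{pilot}, and with the same probability, $\|D^{-1/2}(\check\Sg-\Sg_0)D^{-1/2}\|_{\max}\lesssim\eta$.
\end{proposition}

Thus for $\eps=O(w)$ the matrix $\check\Sg$ satisfies \eqref{dec} with $\kappa=1$ and $F=0$. Only symmetry and \eqref{dec} are used later, so $\check\Sg$ may then replace $\hat\Sg$ everywhere.

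\subsection{The number of factors and the initial loadings}
Keep the eigenvalues of $\hat\Sg$ that exceed $d\sqrt w$. Collect them in a diagonal matrix $\hat\Lambda$, and their eigenvectors in $\hat\Gamma$. Put
\[
\hat B=\hat\Gamma\hat\Lambda^{1/2},\qquad \hat P=P_{\hat B},\qquad \hat\Psi=\hat\Sg-\hat B\hat B^\T .
\]
By Lemma \ref{factor}, exactly $m$ eigenvalues are kept with probability tending to one.

\section{Large Matrix Estimation based on Block Projections}
The dimension term comes from the square of the error in the loadings. To reach its best constant we must match least squares on Gaussian data with observed factors. The key fact is that differences within a block of $k$ observations span a hyperplane in the span of the $k$ underlying Gaussian vectors. The location cancels, and the radii only select the hyperplane. One dimension in $k$ is lost, which is negligible as $k\to\infty$.

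Algorithm \ref{alg1} extracts a loading estimate from each block. It combines them by the iteratively reweighted mean of Dalalyan and Minasyan \cite{DM}. Below, $\tau=C_1w$, where $C_1$ is a sufficiently large constant depending on $m$ and $K$.

\begin{algorithm}[ht]
\caption{POET with block projections}\label{alg1}
\begin{algorithmic}[1]
\Require the data, $\hat B$, $\hat\Psi$ and a deterministic $\theta\in[d^{-1/2},1]$
\State Put $k=\lfloor\eta^{-1/2}\rfloor$, $\gamma=k^{-1/8}$ and $N=\lfloor n/k\rfloor$. Form $N$ consecutive blocks of $k$ observations. Let $\mathcal V_b$ be the span of the differences within block $b$.
\State Let $\hat B_b$ minimize $\|A-\hat B\|_F$ over matrices $A$ with columns in $\mathcal V_b$ and $\hat PA=\hat B$. If there is no such $A$, put $\hat B_b=\hat B$. Write $y_b=\mathrm{vec}\,\hat B_b$.
\State Start from $x=\mathrm{vec}\,\hat B$ and repeat the following $\lceil\log n\rceil$ times. Choose a probability vector $\pi$ with $\max_b\pi_b\le\{(1-\gamma)N\}^{-1}$ that minimizes $\|\sum_b\pi_b(y_b-x)(y_b-x)^\T\|_2$, and replace $x$ by $\sum_b\pi_by_b$.
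\State View $x$ as a matrix. Project each row on the Euclidean ball of radius $C_1\eta$ around the same row of $\hat B$. Call the result $\tilde B$.
\State Return $\hat\Sg_\theta=\theta\tilde B\tilde B^\T+\mathcal S_\tau(\hat\Psi)$.
\end{algorithmic}
\end{algorithm}

The main upper bound is stated in terms of
\[
\varrho_n=\sqrt{m_d}\,w^{1-v/2}+\eps .
\]

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, for every sequence $\theta\in[d^{-1/2},1]$,
\begin{align}
\|\hat\Sg_1-\Sg_0\|_{\max}&=O_p(w+\eps),\label{u1}\\
\|\hat\Sg_\theta-\Sg_0\|_2/\|\Sg_0\|_2&=1-\theta+O_p(w+\eps),\label{u2}\\
\|\hat\Sg_\theta-\Sg_0\|_{\Sg_0}&=\{1+o_p(1)\}\,\theta\,\frac{\sqrt{md}}{n}+O_p(\varrho_n).\label{u3}
\end{align}
If also $m_dw^{1-v}\to0$, then $\hat\Sg_\theta\succ0$ with probability tending to one, and
\begin{equation}\label{u4}
\|\hat\Sg_\theta^{-1}-\Sg_0^{-1}\|_2=O_p(m_dw^{1-v}+\eps).
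\end{equation}
\end{theorem}

\begin{remark}
For $\theta=d^{-1/2}$ the right side of \eqref{u3} is $O_p(\varrho_n)$. For example, take clean data, $v=0$, bounded $m_d$ and $d=n^3$. The relative Frobenius bound in \eqref{old} grows like $\sqrt n\log n$, whereas \eqref{u3} gives $\sqrt{\log n/n}$.
\end{remark}

When the inverse of $\Psi$ is sparse, we relax the constraint used in CLIME \cite{CLL} so that it tolerates the matrix $F$.

\begin{algorithm}[ht]
\caption{Inverse scatter matrix estimation}\label{alg2}
\begin{algorithmic}[1]
\State Let $\tilde\Omega$ minimize $\|\mathcal S_\tau(\hat\Psi V-I)\|_F$ over symmetric $V$ with $\|V\|_\infty\le2K$.
\State Put $\hat\Omega=\mathcal S_{4K\tau}(\tilde\Omega)$.
\State Return $\hat V=\hat\Omega-\hat\Omega\hat B(I+\hat B^\T\hat\Omega\hat B)^{-1}\hat B^\T\hat\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{prec}
Under Assumptions \ref{A1} and \ref{A3}, if $M_dw^{1-v}\to0$, then
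\[
\|\hat V-\Sg_0^{-1}\|_{\max}=O_p(w+\eps),\qquad \|\hat V-\Sg_0^{-1}\|_2=O_p(M_dw^{1-v}+\eps).
\]
\end{theorem}

\begin{remark}
Both algorithms consist of linear algebra and semidefinite programs of polynomial size. With the pilot $\check\Sg$, the whole procedure runs in polynomial time when $\eps=O(w)$, which includes the setting of \cite{XMWF}. We do not claim a polynomial-time algorithm for the pilot $\hat\Sg$ needed when $\eps\gg w$.
\end{remark}

\section{Lower Bounds}
Let $\mathcal F$ be the set of scatter matrices that satisfy Assumptions \ref{A1} and \ref{A2}. As before, $n\le d$, $n\to\infty$ and $\eta\to0$. Infima are over all estimators $S$, which need not be positive semidefinite or have a factor structure.

\begin{theorem}\label{front}
For clean Gaussian data and every fixed $\delta>0$,
\[
\inf_S\sup_{\Sg_0\in\mathcal F}\Pr\left\{\frac{\|S-\Sg_0\|_2}{\|\Sg_0\|_2}+\frac n{\sqrt{md}}\|S-\Sg_0\|_{\Sg_0}>1-\delta\right\}\longrightarrow1 .
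\]
This remains true if $\mu=0$ is known, the factors are observed, and $\Psi$ is known to be a multiple of the identity.
\end{theorem}

The other terms in \eqref{u1} and \eqref{u3} are also necessary. The next theorem adapts to $\mathcal F$ the sparse Frobenius bound of \cite{CZ} and the two-point contamination argument of \cite{CGR}.

\begin{theorem}\label{rest}
Suppose $m_d\ge8$ and $m_dw^{1-v}\le1$. There is $c>0$ such that the following holds for large $n$. For every estimator $S$ and each of the events
\[
\|S-\Sg_0\|_{\Sg_0}\ge c\varrho_n,\qquad \|S-\Sg_0\|_{\max}\ge c(w+\eps),\qquad \|S-\Sg_0^{-1}\|_2\ge c\eps,
\]
some Gaussian law with $\Sg_0\in\mathcal F$ and some adversary give that event probability at least $2/5$.
\end{theorem}

\begin{remark}
An estimator that is uniformly consistent in $\|\cdot\|_{\max}$ has $\|S-\Sg_0\|_2=o_p(\|\Sg_0\|_2)$. Under the conditions of Theorem \ref{rest}, the results therefore give the following description of the relative Frobenius error.
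\begin{itemize}
\item The minimax rate is $\varrho_n$ among all estimators. It is $\varrho_n+\sqrt d/n$ among entrywise consistent estimators.
\item One estimator can be uniformly consistent in both norms if and only if $d=o(n^2)$.
\item If $\varrho_n=o(\sqrt d/n)$, the two terms in Theorem \ref{front} equal $1-\theta+o_p(1)$ and $\theta+o_p(1)$ for $\hat\Sg_\theta$. The Gaussian frontier is then attained under every elliptical law. For clean data and $v=0$, this regime is $d\gg m_d\,n\log d$.
\end{itemize}
\end{remark}

\section{Conclusion}
The dimension term in POET bounds is the cost of estimating the spiked eigenvalues at their true size. Keeping a fraction $\theta$ of the spikes costs $\theta\sqrt{md}/n$ in relative Frobenius norm. Heavy tails, an unknown location and a vanishing fraction of outliers do not change this constant. The results are asymptotic, and $k$ and $\gamma$ were chosen to keep the proofs short. We have not studied their finite-sample calibration.

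\section{Appendix}
\subsection{Useful Lemmas}
We use Sheppard's formula: two centered jointly normal variables with correlation $\rho$ have a positive product with probability $1/2+\pi^{-1}\arcsin\rho$.

\begin{lemma}\label{cone}
Let $d\ge6$ and $S,\Sg\succ0$ with $S_{11}=\Sg_{11}$. Suppose $|p_S-p_\Sg|\le\delta$ on $\mathcal M$, where $\delta$ is below a small absolute constant. If $M$ is symmetric, has at most $2\ell+1$ nonzero entries and satisfies $\langle M,\Sg\rangle=0$, then $|\langle M,S\rangle|\lesssim\delta|M|_\Sg$.
\end{lemma}
\begin{proof}
Restrict all matrices to the indices $1,\dots,6$ and those of the nonzero rows of $M$. There are at most $2\ell+7$ such indices, and the quantities in the conclusion are unchanged. Normalize so that $|M|_\Sg=1$.

Let $R=\Sg^{-1/2}S\Sg^{-1/2}$ have extreme eigenvalues $\lambda_\pm$ with orthonormal eigenvectors $u_\pm$. The linear forms given by $\Sg^{-1/2}(u_+\pm u_-)$ have correlation $0$ under $\Sg$ and $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$ under $S$. By Sheppard's formula this ratio is at most $\pi\delta$. Since $S_{11}=\Sg_{11}$, we have $\lambda_-\le1\le\lambda_+$. Hence $\|R-I\|_2\lesssim\delta$.

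Let $M_0$ be the inverse of the leading $6\times6$ block of $\Sg$, padded with zeros. Then $\Pi=\Sg^{1/2}M_0\Sg^{1/2}$ is a projection of rank $6$. Put $A=\Sg^{1/2}M\Sg^{1/2}$, so that $\tr A=0$ and $\|A\|_F=1$. For a standard normal vector $Z$, define
\[
Q=Z^\T AZ,\quad Q'=Z^\T R^{1/2}AR^{1/2}Z,\quad W=|\Pi Z|^2,\quad W'=|\Pi R^{1/2}Z|^2 .
\]
With $h=\langle M,S\rangle=\E Q'$, we have
\[
\E(Q'-Q-h)^2=2\|R^{1/2}AR^{1/2}-A\|_F^2\lesssim\delta^2 .
\]
Similarly $\E(W'-W)^2\lesssim\delta^2$, because the matrix of this quadratic form has rank at most $12$ and norm $O(\delta)$. Also $\E W^{-2}=1/8$, and $W'$ stochastically dominates $\lambda_-\chi^2_6$, so $\E (W')^{-2}\lesssim1$.

For every real $u$, the matrix $M-uM_0$ lies in $\mathcal M$. Thus the distribution functions of $Q/W$ and $Q'/W'$ differ by at most $\delta$, and
\[
|\E\arctan(Q'/W')-\E\arctan(Q/W)|\le\pi\delta .
\]
Since $|y|/(1+y^2)\le1/2$, changing first the denominator and then the numerator gives
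\[
\Big|\arctan\frac{Q'}{W'}-\arctan\frac{Q+h}{W}\Big|
\le\frac{|W'-W|}{2}\Big(\frac1W+\frac1{W'}\Big)+\frac{|Q'-Q-h|}{W}.
\]
By the Cauchy--Schwarz inequality, the right side has mean $O(\delta)$. So the increasing function $g(t)=\E\arctan\{(Q+t)/W\}$ satisfies $|g(h)-g(0)|\lesssim\delta$.

By Markov's inequality, $\Pr(|Q|\le3,\ 1\le W\le24)\ge1-2/9-1/8-1/4>0$. Therefore $g'(t)=\E[W/\{W^2+(Q+t)^2\}]\gtrsim1$ for $|t|\le1$. It follows that $\min(|h|,1)\lesssim\delta$, which proves the lemma for small $\delta$.
\end{proof}

\begin{lemma}\label{factor}
Suppose Assumption \ref{A1} and \eqref{dec} hold. For large $n$, $\hat B$ has $m$ columns, and $\|\hat B-BO\|_{\max}\lesssim\eta$ for some orthogonal $O$. Moreover
\[
\hat\Psi=\kappa\Psi+F_1+E_1,\qquad \|F_1\|_F\lesssim\eta,\quad\|E_1\|_{\max}\lesssim w,
\]
with $F_1$ and $E_1$ symmetric.
\end{lemma}
\begin{proof}
Put $T=[B,\Psi^{1/2}]$ and $O_0=\Sg_0^{-1/2}T$, so that $O_0O_0^\T=I$. With $H=O_0^\T FO_0$, we have $\|H\|_F=\|F\|_F$ and $\Sg_0^{1/2}(I+F)\Sg_0^{1/2}=T(I+H)T^\T$. Partition $H$ to match $T$, and define
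\begin{align*}
B_*&=\sqrt\kappa\,\{B(I+H_{11})^{1/2}+\Psi^{1/2}H_{21}(I+H_{11})^{-1/2}\},\\
F_1&=\kappa\,\Psi^{1/2}\{H_{22}-H_{21}(I+H_{11})^{-1}H_{12}\}\Psi^{1/2}.
\end{align*}
Multiplying out shows that $\hat\Sg=B_*B_*^\T+R$, where $R=\kappa\Psi+F_1+D^{1/2}ED^{1/2}$. The rows of $B$ have norm at most $\sqrt K$, so $\|B_*-B\|_{\max}\lesssim\eta$. Also $\|F_1\|_F\lesssim\eta$.

Each row of $R$ has norm $O(1+\sqrt d\,w)=O(\sqrt d\,w)$, so $\|R\|_2\lesssim dw$. By Weyl's inequality, $\hat\Sg$ has $m$ eigenvalues of order $d$, and the others are $O(dw)$. Hence $\hat B$ has $m$ columns.

Put $O_1=B_*^\T\hat\Gamma\hat\Lambda^{-1/2}$. Then
\[
\hat B=\hat\Sg\hat\Gamma\hat\Lambda^{-1/2}=B_*O_1+R\hat\Gamma\hat\Lambda^{-1/2},\qquad
O_1^\T O_1=I-\hat\Lambda^{-1/2}\hat\Gamma^\T R\hat\Gamma\hat\Lambda^{-1/2}.
\]
The rows of $R\hat\Gamma\hat\Lambda^{-1/2}$ have norm $O(w)$, and $O_1$ is within $O(w)$ of an orthogonal matrix $O$. Thus $\|\hat B-B_*O\|_{\max}\lesssim w$. Take $E_1=D^{1/2}ED^{1/2}+B_*B_*^\T-\hat B\hat B^\T$.
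\end{proof}

\begin{lemma}\label{thr}
Let $A,F,E$ be symmetric, with $\|E\|_{\max}\le t$ and $\max_j\sum_l|A_{jl}|^v\le s$. Then $\Delta=\mathcal S_t(A+F+E)-A$ satisfies
\[
\|\Delta\|_{\max}\le2t+\|F\|_F,\quad \|\Delta\|_2\le s(2t)^{1-v}+\|F\|_F,\quad
\|\Delta\|_F\le\sqrt{ds}\,(2t)^{1-v/2}+\|F\|_F .
\]
\end{lemma}
\begin{proof}
The entries of $\Delta_0=\mathcal S_t(A+E)-A$ are at most $\min(|A_{jl}|,2t)$ in absolute value. Summing over rows, and using $\|\Delta_0\|_2\le\|\Delta_0\|_\infty$, gives the bounds for $F=0$. Soft thresholding is $1$-Lipschitz, so $\|\Delta-\Delta_0\|_F\le\|F\|_F$.
\end{proof}

\begin{lemma}\label{inv}
For $i=1,2$, let $L_i\succeq0$ have all nonzero eigenvalues at least $\lambda$, let $\Pi_i=P_{L_i}$, and let $A_i$ be symmetric. Suppose $\|A_1\|_2\le K$ and $L_1+A_1\succeq I/K$. If $\rho=\|A_1-A_2\|_2+\|\Pi_1-\Pi_2\|_2+1/\lambda$ is small enough, then $L_2+A_2\succ0$ and $\|(L_2+A_2)^{-1}-(L_1+A_1)^{-1}\|_2\lesssim\rho$.
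\end{lemma}
\begin{proof}
Put $N_i=\Pi_i^\perp A_i\Pi_i^\perp+\Pi_i$. Then $N_1\succeq I/K$ and $\|N_1-N_2\|_2\lesssim\rho$. Hence $N_2\succeq I/(2K)$ and $\|N_1^{-1}-N_2^{-1}\|_2\lesssim\rho$. Write $L_i+A_i$ in blocks along $\Pi_i$ and $\Pi_i^\perp$. The Schur complement of the second diagonal block is at least $\{\lambda-O(1)\}I$. So $L_i+A_i\succ0$, and block inversion gives $\|(L_i+A_i)^{-1}-(N_i^{-1}-\Pi_i)\|_2\lesssim1/\lambda$.
\end{proof}

\begin{lemma}\label{load}
Under Assumption \ref{A1},
\[
\tilde B^\T\Sg_0^{-1}\tilde B=(d/n)\{I_m+o_p(1)\}+O_p(1).
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ and $\Lambda$ hold the $m$ leading eigenvectors and eigenvalues of $\Sg_0$. Put $B_0=\Gamma\Lambda^{1/2}$ and $P=\Gamma\Gamma^\T$. Work on the event \eqref{dec}. Lemma \ref{factor}, applied to $\hat\Sg$ and to $\Sg_0$ itself, gives $\|\hat B-B_0O\|_{\max}\lesssim\eta$ for an orthogonal $O$. Steps 2--4 of Algorithm \ref{alg1} commute with right multiplication by an orthogonal matrix, so we may take $O=I$. In particular $\|\hat P-P\|_2\lesssim\eta$. Orders of matrices in this proof refer to the Frobenius norm.

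Write $X_i=\mu+\rho_iG_i$, where $G_i=\Sg_0^{1/2}Z_i$ and $\rho_i=\xi_i/|Z_i|$. Then $G_i=B_0f_i+u_i$, where $f_i\sim N(0,I_m)$ is independent of $u_i=P^\perp G_i$. Let $\Phi\in\mathbb R^{n\times m}$ have rows $f_i^\T$, and let $U\in\mathbb R^{d\times n}$ have columns $u_i$. The covariance of $u_i$ has norm at most $K$ and trace $T\asymp d$. By the standard bound for Gaussian matrices, we may also work on the event $\|U\|_2\le3\sqrt{Kd}$.

Let $\Phi_b$ and $U_b$ be the parts belonging to block $b$, and put $G_b=B_0\Phi_b^\T+U_b$. Let $q_b\in\mathbb R^k$ be the unit vector proportional to $(1/\rho_i)_{i\in b}$. If the block is unaltered, then
\[
\mathcal V_b=\Big\{\sum_{i\in b}a_iX_i:\sum_i a_i=0\Big\}=\{G_bc:c\perp q_b\}.
\]

\noindent\textbf{\emph{Step I. Most blocks are good.}}
Call a block good if it is unaltered and
\[
\|k^{-1}\Phi_b^\T\Phi_b-I\|_F+k^{-1/2}|\Phi_b^\T q_b|+\|T^{-1}U_b^\T U_b-I\|_F\le k^{-1/8}.
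\]
The first term has second moment $O(1/k)$. The third has second moment $O(k^2/d)=O(k^{-2})$, since $k^4\le w^{-2}\le d$. Replacing $Z_i$ by $-Z_i$ changes the sign of $f_i$ and leaves $q_b$ unchanged. Hence
\[
\E|\Phi_b^\T q_b|^2=\E\sum_{i\in b}q_{b,i}^2|f_i|^2\le\E\max_{i\in b}|f_i|^2\le(k\,\E|f_1|^4)^{1/2}\lesssim\sqrt k .
\]
So the defining inequality fails with probability $O(k^{-1/4})$. The fraction of altered blocks is at most $2k\eps\le2/k$. By Markov's inequality, the set $\mathcal G$ of good blocks has at least $(1-\gamma)N$ elements with probability tending to one.

\medskip\noindent\textbf{\emph{Step II. Uniformly over good blocks, $\hat B_b=G_bC_b$ with $C_b=\Phi_b/k+o(k^{-1/2})$.}}
Put $C^0=(I-q_bq_b^\T)\Phi_b/k$. Its columns are orthogonal to $q_b$, and $C^0=\Phi_b/k+o(k^{-1/2})$. Thus $\Phi_b^\T C^0=I+o(1)$ and $U_bC^0=O(\sqrt{d/k})$, which gives $G_bC^0=\hat B+o(\sqrt d)$. It follows that $\hat PG_bC^0=\hat B\{I+o(1)\}$. So there is $C^1=C^0\{I+o(1)\}$ for which $G_bC^1$ is feasible in step 2, and $\|C^1\|_F^2=\{m+o(1)\}/k$.

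Every feasible $A=G_bC$ satisfies
\[
A-\hat B=\hat P^\perp A=U_bC+(P-\hat P)A .
\]
Both $G_bC^1$ and the minimizer $\hat B_b=G_bC_b$ equal $\hat B+o(\sqrt d)$. For these two matrices the last term is therefore $O(\eta\sqrt d)=o(\sqrt{d/k})$. Minimality gives $\|U_bC_b\|_F\le\|U_bC^1\|_F+o(\sqrt{d/k})$, and hence $\|C_b\|_F^2\le\{m+o(1)\}/k$.

Applying $P$ to $\hat B_b=B_0+o(\sqrt d)$ gives $\Phi_b^\T C_b=I+o(1)$. Consequently
\[
\|C_b-\Phi_b/k\|_F^2=\|C_b\|_F^2-\frac2k\tr(\Phi_b^\T C_b)+\frac1{k^2}\|\Phi_b\|_F^2=o(1/k).
\]

\noindent\textbf{\emph{Step III. The mean and covariance of the good blocks.}}
Let $Q=\Gamma(\hat\Gamma^\T\Gamma)^{-1}\hat\Gamma^\T$. Then $QP=P$, $Q\hat P=Q$, $\|Q\|_2\lesssim1$ and $\|QP^\perp\|_2\lesssim\eta$. The constraint $\hat P\hat B_b=\hat B$ yields
\[
\hat B_b=Q\hat B+(I-Q)U_bC_b,\qquad b\in\mathcal G .
\]
For all real $a_b$,
\[
\Big\|\sum_{b\in\mathcal G}a_bU_bC_b\Big\|_F^2\le\|U\|_2^2\sum_{b\in\mathcal G}a_b^2\|C_b\|_F^2\lesssim\frac dk\sum_{b\in\mathcal G}a_b^2 .
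\]
So the empirical covariance of $(y_b)_{b\in\mathcal G}$ has spectral norm $\sigma^2\lesssim d/(kN)\lesssim d/n$.

The mean of the good $\hat B_b$ is $\bar B=Q\hat B+(I-Q)UC$, where $C\in\mathbb R^{n\times m}$ stacks the matrices $C_b/|\mathcal G|$ and has zero rows elsewhere. We have $k|\mathcal G|/n\to1$. By the Cauchy--Schwarz inequality and $\sum_i|f_i|^4=O_p(n)$, the $o(n)$ rows of $\Phi$ outside the good blocks have total squared norm $o_p(n)$. With Step II, this gives $C=\Phi/n+o_p(n^{-1/2})$. Since $QU=QP^\perp U$, we conclude that
\begin{equation}\label{oracle}
\bar B=B^\dagger+o_p(\sqrt{d/n}),\qquad B^\dagger:=Q\hat B+U\Phi/n .
\end{equation}

\noindent\textbf{\emph{Step IV. Reweighting and projection.}}
Let $\pi^*$ be uniform on $\mathcal G$. It is feasible in step 3, with objective at most $\sigma^2+e^2$, where $e=|x-\mathrm{vec}\,\bar B|$. Every feasible $\pi$ has $\sum_b(\pi_b-1/N)_+\le\gamma$, so $\sum_b|\pi_b-\pi_b^*|\le4\gamma$. For the minimizing $\pi$ and any unit vector $z$,
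\[
\Big\{\sum_b(\pi_b-\pi^*_b)z^\T(y_b-x)\Big\}^2\le4\gamma\sum_b(\pi_b+\pi_b^*)\{z^\T(y_b-x)\}^2\le8\gamma(\sigma^2+e^2).
\]
One iteration therefore replaces $e$ by at most $\sqrt{8\gamma}\,(\sigma+e)$. Initially $e=O(\sqrt d)$, and $\gamma\to0$. After $\lceil\log n\rceil$ iterations, $e=o(\sqrt{d/n})$.

The rows of $\Gamma=B_0\Lambda^{-1/2}$, and hence those of $Q$, have norm $O(d^{-1/2})$. So $\hat B-Q\hat B=(I-Q)(\hat B-B_0)$ has entries $O(\eta)$. Given $\Phi$, the entries of $U\Phi/n$ are centered normal with variance at most $K\|\Phi\|_2^2/n^2$. They are all $O(w)$ with probability tending to one. For large $C_1$, the convex set used in step 4 thus contains $B^\dagger$. Projection on that set does not increase the distance to $B^\dagger$, so \eqref{oracle} gives
\[
\tilde B=Q\hat B+U\Phi/n+o_p(\sqrt{d/n}).
\]

Finally, multiply by $\Sg_0^{-1/2}$, which has norm at most $\sqrt K$. The matrix $\Sg_0^{-1/2}Q\hat B$ is $O(1)$, and its columns lie in the range of $P$. The columns of $\Sg_0^{-1/2}U\Phi/n$ lie in the range of $P^\perp$. Given $\Phi$, their Gram matrix is Wishart with $d-m$ degrees of freedom and scale $\Phi^\T\Phi/n^2$. It therefore equals $(d/n)\{I+o_p(1)\}$, and the lemma follows.
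\end{proof}

\subsection{Proof of Theorem \ref{pilot}}
\begin{proof}
\textbf{\emph{Step I. Cone probabilities.}}
For an unaltered pair, $\Sg_0^{-1/2}Y_i$ is spherically symmetric and almost surely nonzero. So the cone probabilities of the clean differences are $p_{\Sg_0}(M)$. At most a fraction $3\eps$ of the pairs is altered.

Put $s=2\ell+37$. The class $\mathcal M$ is a union of at most $2d^{2s}$ subclasses with prescribed supports. In each subclass, the cones are positivity sets of a linear space of dimension at most $s$, or unions of two intersections of two such sets. Their VC dimension is $O(s)$, so the expected uniform deviation is $O(\sqrt{s/n})$ \cite[Section 8.3]{Ver}. The bounded difference inequality and a union bound show that, with probability at least $1-1/d$,
\begin{equation}\label{vc}
\sup_{M\in\mathcal M}|\hat p(M)-p_{\Sg_0}(M)|\lesssim\eps+\sqrt s\,w\lesssim\eta .
\end{equation}
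By the definition of $\hat\Sg$, we then have $|p_{\hat\Sg}-p_{\Sg_0}|\lesssim\eta$ on $\mathcal M$.

Put $\Sg=D^{-1/2}\Sg_0D^{-1/2}$ and $S=\beta D^{-1/2}\hat\Sg D^{-1/2}$, with $\beta>0$ chosen so that $S_{11}=1$. The class $\mathcal M$ is invariant under diagonal rescaling. Thus Lemma \ref{cone} applies with $\delta\lesssim\eta$.

\medskip\noindent\textbf{\emph{Step II. From sparse to arbitrary matrices.}}
We use Maurey's sampling argument \cite{Pis}. Let $M\ne0$ be symmetric with $\langle M,\Sg\rangle=0$. Draw $(j,l)$ with probability $|M_{jl}|/\|M\|_{1,1}$, and put
\[
T=\|M\|_{1,1}\,\mathrm{sgn}(M_{jl})\{(e_je_l^\T+e_le_j^\T)/2-\Sg_{jl}\,e_1e_1^\T\}.
\]
Since $\Sg$ has unit diagonal, $\E T=M$, $\langle T,\Sg\rangle=0$ and $|T|_\Sg\le2\|M\|_{1,1}$. The mean $\bar T$ of $\ell$ independent copies has at most $2\ell+1$ nonzero entries, and $\E|\bar T|_\Sg^2\le|M|_\Sg^2+4\|M\|_{1,1}^2/\ell$. Lemma \ref{cone} and $\eta/\sqrt\ell\le w$ give
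\begin{equation}\label{dual}
|\langle M,S\rangle|\le\E|\langle\bar T,S\rangle|\le C\eta|M|_\Sg+Cw\|M\|_{1,1}.
\end{equation}

\noindent\textbf{\emph{Step III. Separation.}}
The right side of \eqref{dual} is the support function of the compact convex set
\[
\mathcal K=\{\Sg^{1/2}F\Sg^{1/2}+E:\ F,E\text{ symmetric},\ \|F\|_F\le C\eta,\ \|E\|_{\max}\le Cw\}.
\]
A matrix $M$ strictly separating $S$ from the closed convex set $\mathcal K+\mathbb R\Sg$ would be orthogonal to $\Sg$ and would violate \eqref{dual}. Hence $S=\alpha\Sg+\Sg^{1/2}F\Sg^{1/2}+E$, with $F$ and $E$ as in $\mathcal K$. The $(1,1)$ entry shows that $|\alpha-1|\lesssim\eta$.

We have $D^{1/2}\Sg^{1/2}=\Sg_0^{1/2}O$ for an orthogonal $O$. Therefore
\[
\beta\hat\Sg=\alpha\Sg_0+\Sg_0^{1/2}OFO^\T\Sg_0^{1/2}+D^{1/2}ED^{1/2}.
\]
Taking traces gives $|\beta-\alpha|\lesssim\eta$. Dividing by $\beta$ gives \eqref{dec} with $\kappa=\alpha/\beta$.
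\end{proof}

\subsection{Proof of Proposition \ref{easy}}
\begin{proof}
Work on the event \eqref{vc}. By Sheppard's formula, each sine in $\check\Sg$ is within $O(\eta)$ of the corresponding correlation of $\Sg_0$.

Let $g_1$ and $g_j$, $j>1$, be standardized coordinates of $N(0,\Sg_0)$. For $u>0$, the correlation of $g_j-ug_1$ and $g_j+ug_1$ has the sign of $1-u$ and absolute value at least $|1-u^2|/(1+u^2)$. So $\Pr(|g_j|>u|g_1|)-1/2$ has this sign and absolute value at least $|1-u^2|/\{\pi(1+u^2)\}$. These events are cones from $\mathcal M$, and undefined ratios occur only in altered pairs. Taking $u=1\pm C\eta$ with $C$ large gives $r_j=\{1+O(\eta)\}(\Sg_{0,jj}/\Sg_{0,11})^{1/2}$ for all $j$. The claim follows because $\tr\Sg_0=d$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Work on the event \eqref{dec}, and write $\hat\Psi^\tau=\mathcal S_\tau(\hat\Psi)$. Apply Lemmas \ref{factor} and \ref{thr} with $A=\kappa\Psi$. Since $|\kappa-1|\lesssim\eta$ and $m_d\ge1$,
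\begin{equation}\label{psi}
\|\hat\Psi^\tau-\Psi\|_2\lesssim m_dw^{1-v}+\eps,\qquad d^{-1/2}\|\hat\Psi^\tau-\Psi\|_F\lesssim\varrho_n .
\end{equation}
By construction, $\|\tilde B-\hat B\|_{\max}\le C_1\eta$ and $\|\hat\Psi^\tau-\hat\Psi\|_{\max}\le\tau$. So $\|\hat\Sg_1-\hat\Sg\|_{\max}\lesssim\eta$, and \eqref{dec} gives \eqref{u1}.

Both $\tilde B\tilde B^\T-BB^\T$ and $\hat\Psi^\tau-\Psi$ have entries $O(\eta)$. Hence $\|\hat\Sg_\theta-\theta\Sg_0\|_2\lesssim d\eta$. As $\|\Sg_0\|_2\ge d/K$, this gives \eqref{u2}.

For \eqref{u3}, write
\[
\hat\Sg_\theta-\Sg_0=\theta\tilde B\tilde B^\T-BB^\T+(\hat\Psi^\tau-\Psi).
\]
Since $BB^\T\preceq\Sg_0$, we have $\|BB^\T\|_{\Sg_0}\le\sqrt{m/d}\lesssim w$. By \eqref{psi} and $\Sg_0\succeq I/K$, the last term contributes $O(\varrho_n)$. Lemma \ref{load} gives
\[
\|\tilde B\tilde B^\T\|_{\Sg_0}=d^{-1/2}\|\tilde B^\T\Sg_0^{-1}\tilde B\|_F=\{1+o_p(1)\}\sqrt{md}/n+O_p(d^{-1/2}).
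\]
This proves \eqref{u3}.

For \eqref{u4}, apply Lemma \ref{inv} to $(L_1,A_1)=(BB^\T,\Psi)$ and $(L_2,A_2)=(\theta\tilde B\tilde B^\T,\hat\Psi^\tau)$. Since $\|\tilde B-BO\|_2\lesssim\sqrt d\,\eta$, we have $\|P_{\tilde B}-P_B\|_2\lesssim\eta$ and $1/\lambda\lesssim1/(\theta d)\le w$. Now use \eqref{psi}.
\end{proof}

\subsection{Proof of Theorem \ref{prec}}
\begin{proof}
Work on the event \eqref{dec}, and take $C_1$ so large that $2K\|E_1\|_{\max}\le\tau$ in Lemma \ref{factor}. Note that $\|\mathcal S_\tau(M)\|_F$ is the Frobenius distance from $M$ to the set $\{E:\|E\|_{\max}\le\tau\}$.

The matrix $\Omega_\kappa=\Omega/\kappa$ is feasible in Algorithm \ref{alg2}, and $\hat\Psi\Omega_\kappa-I=F_1\Omega_\kappa+E_1\Omega_\kappa$. So the minimum is $O(\eta)$. Thus $\hat\Psi\tilde\Omega-I=F_2+E_2$ with $\|F_2\|_F\lesssim\eta$ and $\|E_2\|_{\max}\le\tau$. It follows that
\[
\tilde\Omega-\Omega_\kappa=\Omega_\kappa(\kappa\Psi\tilde\Omega-I)=\Omega_\kappa(F_2-F_1\tilde\Omega)+\Omega_\kappa(E_2-E_1\tilde\Omega).
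\]
The first term has Frobenius norm $O(\eta)$. The entries of the second are at most $4K\tau$ in absolute value. Symmetrize both and apply Lemma \ref{thr} to obtain
\[
\|\hat\Omega-\Omega\|_{\max}\lesssim\eta,\qquad\|\hat\Omega-\Omega\|_2\lesssim M_dw^{1-v}+\eps .
\]
In particular $\hat\Omega\succeq I/(2K)$ for large $n$, and $\hat V=(\hat B\hat B^\T+\hat\Omega^{-1})^{-1}$. Lemma \ref{inv} gives the spectral bound.

Since $\|\hat\Omega\|_\infty\le2K$, the entries of $\hat\Omega\hat B$ are bounded. Also $\|(I+\hat B^\T\hat\Omega\hat B)^{-1}\|_2\lesssim1/d$. Hence $\|\hat V-\hat\Omega\|_{\max}\lesssim1/d$. The Woodbury identity gives $\|\Sg_0^{-1}-\Omega\|_{\max}\lesssim1/d$ in the same way, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{front}}
\begin{proof}
We show that no matrix can be accurate for many independent draws from a posterior distribution.

\medskip\noindent\textbf{\emph{Step I. The prior.}}
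Let the rows of $B^\circ\in\mathbb R^{d\times m}$ cycle through the standard basis of $\mathbb R^m$. Put $B=B^\circ+\sigma W$, where $W$ has independent standard normal entries and $\sigma^2=(n\log d)^{-1/2}$. Then $\sigma^2\log d=w\to0$ and $n\sigma^2=1/w\to\infty$.

Let $X_i=Bf_i+z_i$, with $f_i$ and $z_i$ independent standard normal vectors. The scatter matrix is
\[
\Sg(B)=\kappa(B)(BB^\T+I),\qquad\kappa(B)=d/(d+\|B\|_F^2).
\]
We have $\|B-B^\circ\|_{\max}=o_p(1)$. Hence $B^\T B=(d/m)\{I+o_p(1)\}$ and $\kappa(B)=1/2+o_p(1)$, and $\Sg(B)\in\mathcal F$ with probability tending to one.

Give the estimator both the $X_i$ and the $f_i$. Given these data, the rows of $B$ are independent and normal with common covariance
\[
\Big(\sigma^{-2}I+\sum_if_if_i^\T\Big)^{-1}=n^{-1}\{I+o_p(1)\}.
\]
Let $\bar B$ be the posterior mean. Fix an integer $t\ge3$ so large that
\[
c_t:=(t+\sqrt{2t})/(t-2)<1+\delta .
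\]
Let $B_l=\bar B+\Delta_l$, $l\le t$, be conditionally independent posterior draws. Write $\Sg_l=\Sg(B_l)$, $\kappa_l=\kappa(B_l)$ and $P_l=P_{B_l}$. Each $B_l$ has the prior law, and conditional normality gives
\begin{equation}\label{post}
\begin{gathered}
\Delta_l^\T\Delta_j=\frac dn\{1_{l=j}I+o_p(1)\},\qquad \bar B^\T\bar B=\frac dm\{I+o_p(1)\},\\
\bar B^\T\Delta_l=O_p(\sqrt{d/n}).
\end{gathered}
\end{equation}
It follows that $|\kappa_l-\kappa_1|=O_p(1/n)$, $\|\Sg_l-\Sg_1\|_2=o_p(d)$ and $\|\Sg_l\|_2=\{1+o_p(1)\}\kappa_1d/m$. None of these remainders depends on the estimator.

\medskip\noindent\textbf{\emph{Step II. A dual system.}}
Let $\mathbf B=[B_1,\dots,B_t]$ and $\Pi=t^{-1}\mathbf 1\mathbf 1^\T\otimes I_m$. Put
\[
J=\sqrt{td/m}\;\Pi+\sqrt{d/n}\;\Pi^\perp .
\]
We have $\mathbf B\Pi^\perp=[\Delta_1,\dots,\Delta_t]\Pi^\perp$, and every block of $\mathbf B\Pi$ equals $\bar B+t^{-1}\sum_l\Delta_l$. By \eqref{post},
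\[
\Pi\mathbf B^\T\mathbf B\Pi=\frac{td}m\{\Pi+o_p(1)\},\quad
\Pi^\perp\mathbf B^\T\mathbf B\Pi^\perp=\frac dn\{\Pi^\perp+o_p(1)\},\quad
\Pi\mathbf B^\T\mathbf B\Pi^\perp=O_p\Big(\frac dn\Big).
\]
Thus $J^{-1}\mathbf B^\T\mathbf BJ^{-1}=I+o_p(1)$. Define $\mathbf H=[H_1,\dots,H_t]=\mathbf B(\mathbf B^\T\mathbf B)^{-1}$ and $H=\sum_lH_l$. Then $B_l^\T H_j=1_{l=j}I$ and $\mathbf H^\T\mathbf H\preceq\{1+o_p(1)\}J^{-2}$. Since $H=\mathbf H(\mathbf 1\otimes I_m)$, this gives, up to factors $1+o_p(1)$,
\begin{equation}\label{H}
\|\mathbf H\|_2^2\le n/d,\qquad\|H\|_2^2\le m/d,\qquad\|H-H_l\|_2^2\le n/d .
\end{equation}
The last bound follows from the first two by the triangle inequality.

Let $L$ be any $d\times d$ matrix, and put $R=\max_l\|P_l^\perp LP_l^\perp\|_F$. Expanding the first sum below verifies that
\[
(t-2)H^\T LH=\sum_l(H-H_l)^\T L(H-H_l)-\sum_lH_l^\T LH_l .
\]
For $j\ne l$, the columns of $H_j$ lie in the range of $P_l^\perp$, and so do those of $H-H_l$. By \eqref{H}, each term of the first sum has Frobenius norm at most $\{1+o_p(1)\}nR/d$.

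Let $\mathbf H_{-l}$ be $\mathbf H$ without its $l$th block. Then
\[
\sum_{j\ne l}\|H_j^\T LH_j\|_F^2\le\|\mathbf H_{-l}^\T L\mathbf H_{-l}\|_F^2\le\{1+o_p(1)\}(nR/d)^2 .
\]
Use this for $l=1,2$. By the Cauchy--Schwarz inequality, the second sum has Frobenius norm at most $\{\sqrt{2t}+o_p(1)\}nR/d$. Simultaneously for all $L$, therefore,
\begin{equation}\label{key}
\|H^\T LH\|_F\le\{c_t+o_p(1)\}\,nR/d .
\end{equation}

\noindent\textbf{\emph{Step III. The estimator cannot succeed for all draws.}}
Put
\[
a_l=\|S-\Sg_l\|_2/\|\Sg_l\|_2,\qquad b_l=n(md)^{-1/2}\|S-\Sg_l\|_{\Sg_l},
\]
and let $\mathcal E_l$ be the event $a_l+b_l\le1-\delta$. Work on $\bigcap_l\mathcal E_l$, where $a_l=a_1+o_p(1)$. Take $L=S-\kappa_1I$.

Since $B_1^\T H=I$, we have $H^\T LH=\kappa_1I_m+H^\T(S-\Sg_1)H$. By \eqref{H},
\[
\|H^\T LH\|_F\ge\kappa_1\sqrt m\,\{1-a_1-o_p(1)\}.
\]
On the range of $P_l^\perp$, the matrix $\Sg_l$ acts as $\kappa_lI$. Hence
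\[
\|P_l^\perp LP_l^\perp\|_F\le\kappa_l\sqrt d\,\|S-\Sg_l\|_{\Sg_l}+\sqrt d\,|\kappa_l-\kappa_1|
=\kappa_1\sqrt m\,\frac dn\{b_l+o_p(1)\}.
\]
Inserting both bounds in \eqref{key} gives $1-a_1\le c_t(1-\delta-a_1)+o_p(1)$. This implies $\delta\le c_t-1+o_p(1)$. By the choice of $t$, we conclude that $\Pr(\bigcap_l\mathcal E_l)\to0$, uniformly in $S$.

By conditional independence and Jensen's inequality, $\Pr(\mathcal E_1)^t\le\Pr(\bigcap_l\mathcal E_l)$. The pair formed by the data and $B_1$ has the same law as the pair formed by the data and $B$. So the prior probability of success tends to zero. Since $\Pr\{\Sg(B)\in\mathcal F\}\to1$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{rest}}
\begin{proof}
It suffices to treat the sampling terms and the term $\eps$ separately.

\medskip\noindent\textbf{\emph{Step I. The sampling terms.}}
For a small $c_1>0$, put $a=c_1w$, $s=\lfloor m_dw^{-v}/4\rfloor$, $q=\lfloor d/(4s)\rfloor$ and $r=sq$. Then $s\asymp m_dw^{-v}$, $sa\le1/4$, $q\ge\lfloor\sqrt d\rfloor$ and $d/8\le r\le d/4$.

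Let $A$ be an $s\times s$ array of $q\times q$ permutation matrices. Let $B^\circ$ be as in the preceding proof, with $d-2r$ rows. Define
\[
\Sg_A=\mathrm{diag}\left\{\frac{I+B^\circ B^{\circ\T}}2,\ \begin{pmatrix}I&aA\\aA^\T&I\end{pmatrix}\right\}.
\]
This matrix has trace $d$. It lies in $\mathcal F$, because $\|aA\|_2\le1/4$ and $1+sa^v\le m_d$.

The number $\nu$ of fixed points of a uniform permutation satisfies $\E x^\nu\le e^{x-1}$ for $x\ge1$. Taking $x=q$, a uniform array shares at least $rs/2$ of its $rs$ ones with a given array with probability at most $(e^2/q)^{rs/2}$. Greedy selection yields at least $(q/e^2)^{rs/2}$ arrays with $\|A-A'\|_F^2\ge rs$ for all distinct pairs. The logarithm of their number is $\gtrsim rs\log d$.

The Kullback--Leibler divergence of $N(0,\Sg_A)^{\otimes n}$ from the corresponding law with $a=0$ is at most $na^2rs=c_1^2rs\log d$. For small $c_1$, Fano's inequality shows that every rule for identifying $A$ has worst-case error probability at least $1/2$.

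For any matrix $M$ with last diagonal block $M_{22}$ of order $2r$, we have $\|M\|_{\Sg_A}\ge(4/5)d^{-1/2}\|M_{22}\|_F$. An estimator with relative Frobenius error below a small multiple of $a\sqrt s\asymp\sqrt{m_d}\,w^{1-v/2}$ would thus identify $A$. So would one with entrywise error below $a/2$.

\medskip\noindent\textbf{\emph{Step II. The contamination term.}}
Let $\eps>0$ and $h=\eps/(10\sqrt m)$. With $B^\circ$ now having $d$ rows, put
\[
\Sg=(I+B^\circ B^{\circ\T})/2,\qquad\Sg'=\{I+(1+h)B^\circ B^{\circ\T}\}/2 .
\]
The divergence of $N(0,\Sg')$ from $N(0,\Sg)$ is at most $mh^2/4$. By Pinsker's inequality, their total variation distance is at most $\eps/10$. Couple the two samples observation by observation. By Markov's inequality, an adversary can turn the first sample into the second with probability at least $0.9$. So every test between the two hypotheses errs with probability at least $0.45$ under one of them.

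The two scatter matrices are $\Sg$ and $\Sg'/(1+h/2)$. Their nonzero off-diagonal entries differ by $h/(4+2h)$. On the orthogonal complement of the columns of $B^\circ$, which has dimension $d-m$, they act as $I/2$ and $I/(2+h)$. In each of the three losses, an error below $c\eps$ would therefore distinguish them.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CLL} T. Cai, W. Liu and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.
\bibitem{CLZ} T. Cai, W. Liu and H. Zhou (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44.
\bibitem{CZ} T. Cai and H. Zhou (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40.
\bibitem{CGR} M. Chen, C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
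\bibitem{DM} A. Dalalyan and A. Minasyan (2022). All-in-one robust estimator of the Gaussian mean. \emph{Ann. Statist.} 50.
\bibitem{DZ} Y. Ding and X. Zheng (2024). Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\varepsilon$th moment. arXiv:2406.18347.
\bibitem{DGJ} D. Donoho, M. Gavish and I. Johnstone (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. \emph{Ann. Statist.} 46.
\bibitem{DL} D. Donoho and R. Liu (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16.
\bibitem{FFL} J. Fan, Y. Fan and J. Lv (2008). High dimensional covariance matrix estimation using a factor model. \emph{J. Econometrics} 147.
\bibitem{FLM} J. Fan, Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75.
\bibitem{FLW} J. Fan, H. Liu and W. Wang (2018). Large covariance estimation through elliptical factor models. \emph{Ann. Statist.} 46.
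\bibitem{Feng} L. Feng (2026). High-dimensional data analysis for elliptically symmetric distributions, Section 3.11. arXiv:2604.13944.
\bibitem{LT} P.-L. Loh and X. L. Tan (2018). High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. \emph{Electron. J. Stat.} 12.
\bibitem{Nov} G. Novikov (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.
\bibitem{OJN} S. Ozminkowski, H. Jiang and M. Neykov (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.
\bibitem{Pis} G. Pisier (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.
\bibitem{Ver} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{WF} W. Wang and J. Fan (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45.
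\bibitem{XMWF} X. Xu, H. Ma, H. Wang and L. Feng (2025). High dimensional matrix estimation through elliptical factor models. arXiv:2512.19325.
\bibitem{XWF} X. Xu, M. Wen and L. Feng (2026). Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.
\bibitem{Yat} Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\end{thebibliography}
\end{document}
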